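\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools,fullpage,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{note}[theorem]{Note}
\newtheorem{definition}{Definition}
\newtheorem{example}[definition]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\fall}[2]{#1^{\underline{#2}}}
\newcommand{\rise}[2]{#1^{\overline{#2}}}

\title{Negative binomial reaction networks compute exactly\\ the positive Nash functions on a simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reaction network schemes for maximum likelihood estimation deliver their answer as a deterministic steady state, and so rely on a large-volume limit. We describe a scheme that needs no limit and has an explicit stationary distribution. Let the inputs range over a closed simplex and enter the rate constants polynomially. We prove that a positive function of the inputs is the stationary mean of a species in an irreducible stochastic mass-action network with a negative binomial product form (for instance, independent geometric counts) if and only if it is a Nash function, that is, analytic and algebraic. Our networks converge exponentially fast, uniformly in the input and the initial state. Hence every continuous branch of nondegenerate positive steady states of a deterministic network, over such a simplex, is reproduced without error at finite copy number. This includes the M-projection onto any log-linear model, for all data whose frequencies exceed a threshold fixed in advance. The reactions have high molecularity. A bimolecular variant with a leader holds one molecule exactly in the fitted distribution. We give no bound on the number of reactions.
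\end{abstract}

\section{Introduction}
To fit a log-linear model to data is to compute an M-projection, and the answer is usually an irrational algebraic function of the data. Virinchi, Behera and Gopalkrishnan~\cite{VBG18} gave a reaction network whose deterministic steady state is the M-projection, and coupled it to an E-projection network to obtain a chemical EM algorithm. For E-projection the stochastic dynamics is also exactly solvable, because the stationary distribution has Poisson product form~\cite{VBG17,ACK10}. For M-projection they had no such result, and suggested that the large-volume limit may be needed~\cite[Section 5.3]{VBG18}. We ask which deterministic steady states can be the parameters of an exact stochastic product form. Their three-sided die shows that the question is not empty.

\begin{example}\label{ex:die}
A die has outcome probabilities proportional to $\theta_1^2,\theta_1\theta_2,\theta_2^2$, and the outcomes are seen $x_1,x_2,x_3>0$ times. Put $b_1=2x_1+x_2$ and $b_2=x_2+2x_3$. The maximum likelihood estimate of $t=\theta_1/\theta_2$ is the positive root of
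\begin{equation}\label{eq:die}
b_2(2t^2+t)=b_1(t+2).
\end{equation}
Take one molecule that switches between states $I$ and $C$, a species $R$, and the reactions
\begin{align*}
I&\xrightarrow{4b_1}I+R & I+R&\xrightarrow{4b_1}I+2R & I+R&\xrightarrow{3b_1}I\\
I&\xrightarrow{b_2}C & I+R&\xrightarrow{b_2}C+R & C+R&\xrightarrow{1}C & C&\xrightarrow{1}I.
\end{align*}
Under stochastic mass action the stationary count of $R$ is exactly geometric, with mean exactly $2t$ (Example~\ref{ex:die2}). For the data $(11,11,27)$ used in~\cite{VBG18}, the estimate $t=3/5$ is held by $1.2$ molecules on average.
\end{example}

An irreducible network with a Poisson product form could not do this, since its means are rational functions of the rate constants (Note~\ref{note:poisson}). Our main result is that negative binomial product forms are free of this limitation. For inputs in a closed simplex, their means are precisely the positive Nash functions (Theorem~\ref{thm:char}). The networks we construct forget their initial state in a time that depends neither on that state nor on the input (Theorem~\ref{thm:main}).

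It follows that, over a simplex of inputs, any continuous branch of nondegenerate positive steady states of any deterministic network is the exact stationary mean of another, stochastic, network (Corollary~\ref{cor:steady}). For M-projection, one network serves all sample sizes and all data whose frequencies are at least a prescribed $1/k$ (Corollary~\ref{cor:mproj}). These networks have high molecularity. With a leader molecule, bimolecular reactions suffice to draw exact samples from the fitted distribution (Theorem~\ref{thm:sample}).

The construction has two parts. The first starts from Gelenbe's queueing networks with signals~\cite{Gel91,Gel93}, whose product forms are governed by nonlinear traffic equations. Their rates test whether a queue is empty, which mass action cannot do. In Subsection~\ref{subsec:cascade} we replace these tests by polynomial rates and keep the product form. Traffic equations, however, have a rigid sign pattern, and cannot read a variable without depleting it. In Subsection~\ref{subsec:traffic} we show that they nevertheless capture every regular solution of polynomial equations over a simplex. We rescale around an approximate solution to make the feedback weak, and then use a conserved sum to make all the depletion linear. The approximation affects the rates and some auxiliary species, but not the answer.

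\section{Preliminaries}
\textbf{Notation:} We write $[M]=\{1,\dots,M\}$, and $e_1,\dots,e_M$ for the unit vectors, with $e_0=0$. For $a\in\Z^M_{\geq0}$, let $|a|=\sum_i a_i$ and $\rho^a=\prod_i\rho_i^{a_i}$. For a word $W=i_1\cdots i_l$, let $\rho^W=\rho_{i_1}\cdots\rho_{i_l}$. Falling and rising factorials are $\fall{t}{j}=t(t-1)\cdots(t-j+1)$ and $\rise{t}{j}=t(t+1)\cdots(t+j-1)$, and $\fall{m}{a}=\prod_i\fall{m_i}{a_i}$. Inputs lie in $\Delta=\{x\in\R^n_{\geq0}\mid\sum_jx_j=1\}$.

\subsection{Stochastic Reaction Networks}
A \textbf{reaction system with inputs} has species $\Theta_1,\dots,\Theta_M$ and finitely many reactions $y\to y'$ with $y,y'\in\Z^M_{\geq0}$. Its rate constants $k_{y\to y'}(x)$ are homogeneous polynomials of a common degree $L$ with nonnegative coefficients. For each $x\in\Delta$, \textbf{stochastic mass action} is the Markov chain on $\Z^M_{\geq0}$ that jumps from $m$ to $m+y'-y$ at rate $k_{y\to y'}(x)\fall{m}{y}$. We denote its rate matrix by $Q_x$. A reaction is \textbf{bimolecular} if it has at most two reactant molecules.

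\begin{note}\label{note:falling}
Since $m_i\fall{m}{y}=\fall{m}{y+e_i}+y_i\fall{m}{y}$, the product of $\fall{m}{a}$ with a polynomial in $m$ with nonnegative coefficients is a nonnegative combination of the $\fall{m}{y}$ with $y\geq a$. A jump by $-a+e_o$ at such a rate is therefore realized by finitely many reactions $y\to y-a+e_o$. For the same reason, the inputs can be supplied as catalysts $Z_1,\dots,Z_n$ with counts $z\neq0$, in a network whose rate constants are fixed numbers. The resulting chain is the one for $x=z/|z|$, run $|z|^L$ times faster.
\end{note}

\begin{definition}
For $\alpha>0$ and $\rho\in(0,1)^M$, the \textbf{negative binomial product distribution} is
\[
\pi_{\alpha,\rho}(m)=\prod_{i=1}^M(1-\rho_i)^\alpha\,\frac{\rise{\alpha}{m_i}}{m_i!}\,\rho_i^{m_i}.
\]
Its $i$'th coordinate has mean $\alpha\rho_i/(1-\rho_i)$, and is geometric when $\alpha=1$. A reaction system with inputs is \textbf{negative binomial of shape $\alpha$} if, for every $x\in\Delta$, its chain is irreducible on $\Z^M_{\geq0}$, is non-explosive, and has stationary distribution $\pi_{\alpha,\rho(x)}$ for some $\rho(x)$.
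\end{definition}

We use two standard facts~\cite[Theorems 3.5.2, 3.5.3]{Norris}. An irreducible non-explosive chain with a probability solution of $\pi Q=0$ is positive recurrent with stationary distribution $\pi$. For an irreducible recurrent chain, the nonnegative solutions of $\mu Q=0$ are all proportional.

\begin{note}\label{note:poisson}
Suppose that, for $x$ in the interior of $\Delta$, the chain is irreducible on $\Z^M_{\geq0}$ and its stationary distribution is a product of Poisson distributions with means $\theta(x)$. Then $\theta$ is a rational function. Indeed, the generating function of $\pi Q_x=0$ gives $\sum k_{y\to y'}\theta^y(\zeta^{y'}-\zeta^y)=0$ identically in $\zeta$, which is complex balance (compare~\cite{CW16}). By the matrix-tree theorem, $\theta^{y'-y}$ is then a fixed ratio of polynomials in the rate constants for every reaction~\cite{CDSS09}. Irreducibility makes each $e_i$ a sum of reaction vectors. An irreducible chain on a fixed finite state space also has rational means, by linear algebra. The root of \eqref{eq:die} is not a rational function of the data, so neither mechanism can compute it.
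\end{note}

\subsection{Real Algebraic Geometry}
\begin{definition}
A continuous map $u:\Delta\to\R^p$ is \textbf{regular algebraic} if there is a polynomial map $F:\R^n\times\R^p\to\R^s$ such that, for all $x\in\Delta$, $F(x,u(x))=0$ and the Jacobian $\partial_uF(x,u(x))$ is injective. A map on $\Delta$ is \textbf{Nash} if it extends to a real-analytic semialgebraic map on a connected semialgebraic open neighborhood of $\Delta$ in the hyperplane $\sum_jx_j=1$.
\end{definition}

\begin{lemma}\label{lem:nash}
A map on $\Delta$ is Nash iff it consists of some of the coordinates of a regular algebraic map.
\end{lemma}
\begin{proof}
Let $u$ be regular algebraic. Near any point of $\Delta$, some $p$ components of $F$ have invertible Jacobian in $u$. The implicit function theorem extends $u$ to a Nash map on a ball centered at that point. If two such balls meet, their intersection contains a point of the segment joining the centers, and hence an open subset of $\Delta$. So the extensions agree, and finitely many of them cover $\Delta$.

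Conversely, let $f$ be Nash on the neighborhood $U$. The Artin--Mazur theorem~\cite[Theorem 8.4.4]{BCR} provides a nonsingular real algebraic set $V$, a Nash diffeomorphism $\sigma$ of $U$ onto an open subset of $V$, and polynomial maps $\Pi,g$ with $\Pi\circ\sigma=\mathrm{id}$ and $f=g\circ\sigma$. The map $(f,\sigma)$ satisfies the generators of the ideal of $V$, together with $\Pi(\sigma)=x$ and $f=g(\sigma)$. A vector $(\dot f,\dot\sigma)$ in the kernel of the Jacobian has $\dot\sigma$ tangent to $V$ and killed by $d\Pi$. Hence $\dot\sigma=0$, and then $\dot f=0$.
\end{proof}

We also need \textbf{P\'olya's theorem}~\cite[Section 2.24]{HLP}: a homogeneous polynomial that is positive on $\Delta$ has positive coefficients after multiplication by a high enough power of $\sum_jx_j$. So any finitely many polynomials that are positive on $\Delta$ agree there with homogeneous polynomials of a common degree $L\geq1$ with nonnegative coefficients.

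\section{Main}
\subsection{Cascades preserve product forms}\label{subsec:cascade}
Fix $M$ and an integer $d\geq2$.

\begin{definition}
A \textbf{cascade} $\gamma=(i_1\cdots i_l;o)$ consists of a word over $[M]$ of length $0\leq l\leq d$ and an index $o\in\{0\}\cup[M]$. Put $a_0=0$ and $a_s=e_{i_1}+\dots+e_{i_s}$. The \textbf{traffic vector} of $\gamma$ is
\[
\tau_\gamma(\rho)=\rho^{a_l}e_o-\sum_{s=1}^l\rho^{a_s}e_{i_s}.
\]
\end{definition}

A cascade tries to remove one molecule of each of $\Theta_{i_1},\dots,\Theta_{i_l}$ in turn, and stops at the first failure. If nothing fails it releases a molecule of $\Theta_o$, or nothing when $o=0$. The traffic vector is the expected change in the counts if each attempt on $\Theta_i$ succeeds independently with probability $\rho_i$.

In a reaction network, success must depend on the actual counts. A family of \textbf{weights} consists of functions $w_a\geq0$ on $\Z^M_{\geq0}$, for $a\in\{0,\dots,d\}^M$, which are nonincreasing in $a$ and have $w_a(m)=0$ unless $m\geq a$. We think of $w_a(m)$ as the rate at which the removals $a$ are all completed. The generator of the cascade is
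\begin{equation}\label{eq:gen}
(\LL_\gamma g)(m)=\sum_{s=1}^{l-1}(w_{a_s}-w_{a_{s+1}})(m)\,[g(m-a_s)-g(m)]+w_{a_l}(m)\,[g(m-a_l+e_o)-g(m)].
\end{equation}
The following lemma is a version of the product-form theorem for queues with signals~\cite{Gel93,HNT94,CMP99}.

\begin{lemma}\label{lem:cascade}
Suppose that a measure $\mu$ on $\Z^M_{\geq0}$ and a vector $\rho$ satisfy
\begin{equation}\label{eq:shift}
\mu(m)\,w_a(m)=\rho^a\mu(m-a)\,w_0(m-a)\qquad\text{for all $a$ and all }m\geq a.
\end{equation}
If rates $k_\gamma\geq0$ satisfy the \textbf{traffic equation} $\sum_\gamma k_\gamma\tau_\gamma(\rho)=0$, then $\mu Q=0$, where $Q$ is the rate matrix of $\sum_\gamma k_\gamma\LL_\gamma$.
\end{lemma}
\begin{proof}
Let $g$ have finite support, and let $\partial g\in\R^M$ have coordinates $\partial_ig=\sum_m\mu(m)w_0(m)[g(m+e_i)-g(m)]$. Summation by parts turns \eqref{eq:gen} into
\[
\sum_{s=1}^lw_{a_s}(m)\,[g(m-a_s)-g(m-a_s+e_{i_s})]+w_{a_l}(m)\,[g(m-a_l+e_o)-g(m-a_l)].
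\]
Multiply by $\mu(m)$, sum over $m$, and apply \eqref{eq:shift} to each term. The result is $\sum_m\mu(m)(\LL_\gamma g)(m)=\tau_\gamma(\rho)\cdot\partial g$. Now sum over $\gamma$ and let $g$ be the indicator of a state.
\end{proof}

\begin{lemma}\label{lem:weights}
For $\alpha>0$ put
\begin{equation}\label{eq:weights}
w_a(m)=\prod_{i=1}^M\fall{m_i}{a_i}\,\rise{(m_i+\alpha)}{d-a_i}.
\end{equation}
These are weights. They satisfy \eqref{eq:shift} with $\mu=\pi_{\alpha,\rho}$ for every $\rho\in(0,1)^M$, and each $\LL_\gamma$ is the generator of a finite set of mass-action reactions.
\end{lemma}
\begin{proof}
Equation \eqref{eq:shift} can be checked one coordinate at a time, and there both sides equal
$(1-\rho)^\alpha\rho^m\,\rise{\alpha}{m-a+d}/(m-a)!$. For $a_i<d$ we have $(m_i+\alpha+d-a_i-1)-(m_i-a_i)=\alpha+d-1$. So $w_a-w_{a+e_i}$ is obtained from $w_a$ by replacing its $i$'th factor with
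\[
(\alpha+d-1)\,\fall{m_i}{a_i}\,\rise{(m_i+\alpha)}{d-a_i-1}.
\]
Thus both $w_a$ and $w_a-w_{a+e_i}$ are $\fall{m}{a}$ times a polynomial with nonnegative coefficients, and Note~\ref{note:falling} applies.
\end{proof}

\begin{example}
Take $M=1$, $d=2$, $\alpha=1$, and the cascades $(\emptyset;1)$ and $(11;0)$, each at rate $1$. The traffic equation is $1=\rho+\rho^2$. The weights are $w_0=(m+1)(m+2)$, $w_1=m(m+1)$ and $w_2=m(m-1)$, and the reactions are
\[
0\xrightarrow{2}\Theta,\qquad\Theta\xrightarrow{4}2\Theta,\qquad2\Theta\xrightarrow{1}3\Theta,\qquad\Theta\xrightarrow{2}0,\qquad2\Theta\xrightarrow{1}0.
\]
The drift of the count is $-m^2+3m+2$, so the chain does not explode. Its stationary distribution is geometric, and its mean is the golden ratio.
\end{example}

\subsection{Traffic equations capture regular algebraic maps}\label{subsec:traffic}
Let $u:\Delta\to(0,1)^p$ be regular algebraic with defining system $F$. Put $M=4p$, and let $d\geq2$ bound the degree of $F$ in $u$. Fix a rational $\eta\in(0,1/4]$ with $u(\Delta)\subseteq[\eta,1-\eta]^p$.

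\begin{lemma}[Weak feedback]\label{lem:weak}
For every $\varepsilon>0$ there is a continuous map $\rho:\Delta\to[\eta,1-\eta]^M$, with first $p$ coordinates $u$ and with $\sum_i\rho_i=M/2$, such that
\begin{equation}\label{eq:weak}
\rho_i(x)=\lambda_i(x)+\sum_{W\in[M]^d}h_{i,W}(x)\,\rho(x)^W\qquad(i\in[M],\ x\in\Delta)
\end{equation}
for some polynomials $\lambda_i,h_{i,W}$ with $|h_{i,W}|\leq\varepsilon$ on $\Delta$.
\end{lemma}
\begin{proof}
The injective matrix $B(x)=\partial_uF(x,u(x))$ has the continuous left inverse $B^+=(B^\top B)^{-1}B^\top$. Let $\delta\leq1/4$ be a positive rational. By the Weierstrass theorem, choose polynomial maps $u_0,J$ with rational coefficients such that, entrywise on $\Delta$,
\[
|u_0-u|\leq\delta^2,\qquad|J-B^+|\leq\delta.
\]
Consider the polynomial map
\[
G(x,v)=v-\delta^{-1}J(x)\,F\bigl(x,u_0(x)+\delta v\bigr).
\]
As a polynomial in $v$, it has all coefficients $O(\delta)$, uniformly on $\Delta$. The constant term is $O(\delta)$ because $F(x,u_0)=O(\delta^2)$. The linear part is $I-J\,\partial_uF(x,u_0)=I-B^+B+O(\delta)=O(\delta)$. A term of degree $j\geq2$ carries the factor $\delta^{j-1}$.

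The function $v(x)=(u(x)-u_0(x))/\delta$ satisfies $|v|\leq\delta$ and $v=G(x,v)$. Put $\omega=\frac12+v$ and $\rho=(u,\,1-u,\,\omega,\,1-\omega)$. Then $\rho\in[\eta,1-\eta]^M$ and $\sum_i\rho_i=M/2$. Moreover
\begin{align*}
u&=u_0+\delta(\omega-\tfrac12), & \omega&=\tfrac12+G(x,\omega-\tfrac12),\\
1-u&=1-u_0-\delta(\omega-\tfrac12), & 1-\omega&=\tfrac12-G(x,\omega-\tfrac12).
\end{align*}
So each $\rho_i$ equals a polynomial $\lambda_i(x)$ plus monomials in $\rho$ of degrees $1,\dots,d$ with coefficients $O(\delta)$. Multiply each monomial of degree $j$ by $(\frac2M\sum_i\rho_i)^{d-j}=1$ and expand. This gives \eqref{eq:weak} with $h_{i,W}=O(\delta)$, and we take $\delta$ small.
\end{proof}

The coefficients $h_{i,W}$ can have either sign, and a cascade that produces $\rho^W$ also depletes every species that it visits. The next lemma deals with both problems by running all words at the same total rate.

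\begin{lemma}\label{lem:traffic}
Apply Lemma~\ref{lem:weak} with $\varepsilon=\eta/(32M^d)$, and put $\beta=4\varepsilon M^d\sum_{s=1}^d2^{1-s}<\eta/4$. For $i\in[M]$ and $W\in[M]^d$ define
\begin{align*}
k_{(\emptyset;i)}&=\lambda_i-2\varepsilon(M/2)^d, & k_{(i;0)}&=1-\beta,\\
k_{(W;i)}&=h_{i,W}+2\varepsilon, & k_{(W;0)}&=4M\varepsilon-\sum_{i\in[M]}k_{(W;i)},
\end{align*}
and use no other cascades. Then, on $\Delta$,
\begin{enumerate}
\item these polynomials are positive;
\item $k_{(\emptyset;i)}+\sum_Wk_{(W;i)}\leq1-3\eta/4$ for every $i\in[M]$;
\item $\sum_\gamma k_\gamma(x)\,\tau_\gamma(\rho(x))=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\sum_W\rho^W=(M/2)^d$. So \eqref{eq:weak} gives $|\lambda_i-\rho_i|\leq\varepsilon(M/2)^d$, whence $0<k_{(\emptyset;i)}\leq1-\eta$. Also $\varepsilon\leq k_{(W;i)}\leq3\varepsilon$, so $k_{(W;0)}\geq M\varepsilon$. This proves (1), and (2) follows from $3\varepsilon M^d<\eta/4$.

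For (3), the release terms in coordinate $i$ add up to
\[
\lambda_i-2\varepsilon(M/2)^d+\sum_W(h_{i,W}+2\varepsilon)\rho^W=\rho_i.
\]
Every word of length $d$ is run at total rate $4M\varepsilon$. Consider the words with $i$ in position $s$. Summing over the earlier letters gives $(M/2)^{s-1}$, and there are $M^{d-s}$ choices of the later letters. So the removal terms in coordinate $i$ add up to
\[
(1-\beta)\rho_i+4M\varepsilon\sum_{s=1}^d(M/2)^{s-1}\rho_i\,M^{d-s}=(1-\beta)\rho_i+\beta\rho_i=\rho_i.\qedhere
\]
\end{proof}

\subsection{Reaction networks compute Nash functions}
\textbf{Negative Binomial Reaction Network Scheme:} Fix $\alpha>0$ and a regular algebraic map $\theta:\Delta\to\R^p_{>0}$. Put $u_i=\theta_i/(1+\theta_i)$. This map is regular algebraic too: substitute $\theta_i=u_i/(1-u_i)$ in the defining system and clear denominators. The system $\operatorname{NB}(\theta,\alpha)$ is as follows.
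\begin{enumerate}
\item The species are $\Theta_1,\dots,\Theta_{4p}$.
\item The cascades and their rates $k_\gamma(x)$ are those of Lemma~\ref{lem:traffic} for $u$. By P\'olya's theorem we write the rates as homogeneous polynomials of a common degree with nonnegative coefficients.
\item The reactions are those of $\LL=\sum_\gamma k_\gamma(x)\LL_\gamma$ with the weights \eqref{eq:weights}.
\end{enumerate}

\begin{theorem}\label{thm:main}
Let $m(t)$ be the chain of $\operatorname{NB}(\theta,\alpha)$.
\begin{enumerate}
\item The system is negative binomial of shape $\alpha$. For $i\leq p$, the species $\Theta_i$ has stationary mean $\alpha\theta_i(x)$.
\item There are constants $C,T$ such that, for all $x\in\Delta$, all initial states $m(0)$ and all $t\geq0$,
\[
\bigl\|\Pr[m(t)\in\cdot\,]-\pi_{\alpha,\rho(x)}\bigr\|_{\mathrm{TV}}\leq Ce^{-t/T}.
\]
\item If $\alpha$ and the coefficients of the system defining $\theta$ are rational, then so are the coefficients of the rate constants.
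\end{enumerate}
\end{theorem}
\begin{proof}
The cascades $(\emptyset;i)$ and $(i;0)$ add and remove single molecules, so the chain is irreducible. Constants below do not depend on $x$.

Let $V(m)=\sum_im_i^2$ and $b=\alpha+d-1$. No jump raises a coordinate by more than one. Since $w_a\leq w_0$, Lemma~\ref{lem:traffic}(2) shows that the jumps which raise $m_i$ have total rate at most $(1-3\eta/4)w_0(m)$. The cascade $(i;0)$ lowers $m_i$ at rate at least $(1-\eta/4)\,w_0(m)\,m_i/(m_i+b)$. All other decreases can only lower $V$. Using $(2m_i-1)m_i/(m_i+b)\geq2m_i-1-2b$, we get
\[
\LL V\leq w_0(m)\sum_i\Bigl[(1-\tfrac{3\eta}4)(2m_i+1)-(1-\tfrac\eta4)\frac{(2m_i-1)m_i}{m_i+b}\Bigr]\leq w_0(m)\,(C_1-\eta|m|).
\]
Because $d\geq2$, we have $w_0(m)\geq c_1(1+|m|)^2$ for some $c_1>0$. Hence there are $c>0$ and a finite set $K=\{m\mid|m|\leq R\}$ such that
\begin{equation}\label{eq:drift}
\LL V\leq-c\,(1+V)^{3/2}\qquad\text{outside }K.
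\end{equation}

(1) By \eqref{eq:drift}, $\LL V$ is bounded above. Since $V$ has finite sublevel sets, the chain is non-explosive~\cite[Theorem 2.1]{MT93}. Lemmas~\ref{lem:cascade}, \ref{lem:weights} and \ref{lem:traffic} give $\pi_{\alpha,\rho(x)}Q_x=0$. For $i\leq p$ the mean is $\alpha u_i/(1-u_i)=\alpha\theta_i$.

(2) The function $U=1-(1+V)^{-1/2}$ takes values in $[0,1)$ and is concave in $V$. Outside $K$ it therefore satisfies $\LL U\leq\frac12(1+V)^{-3/2}\LL V\leq-c/2$. By Dynkin's formula, the expected time to reach $K$ is at most $2/c$ from every state. So $K$ is reached by time $t_0=4/c$ with probability at least $1/2$.

On $K$ the total jump rate is bounded above, and the rate of removing a molecule that is present is bounded below. So from any state of $K$, with probability at least some $c_2>0$, the chain descends to $0$ within time $1$ and then stays there for time $t_0+1$. Thus $\Pr[m(t_0+1)=0]\geq c_2/2$ from every initial state. Doeblin's argument bounds the distance in (2) by $(1-c_2/2)^{\lfloor t/(t_0+1)\rfloor}$.

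(3) Every constant and every approximating polynomial in the construction was chosen rational.
\end{proof}

The scheme reaches every function that a product form of this kind can reach.

\begin{theorem}\label{thm:char}
Fix $\alpha>0$ and a map $\theta:\Delta\to\R^p_{>0}$. There is a negative binomial system of shape $\alpha$ in which $p$ of the species have stationary means $\alpha\theta(x)$ for all $x\in\Delta$ iff $\theta$ is Nash.
\end{theorem}
\begin{proof}
If $\theta$ is Nash, Lemma~\ref{lem:nash} completes it to a regular algebraic map. Add constants to the new coordinates to make them positive, and apply Theorem~\ref{thm:main}.

Conversely, let a system have stationary distribution $\pi_{\alpha,\rho(x)}$. The means are $\alpha\rho_i/(1-\rho_i)$, so by Lemma~\ref{lem:nash} it suffices to show that $\rho$ is regular algebraic. Put $\mu_\rho(m)=\prod_i\rise{\alpha}{m_i}\rho_i^{m_i}/m_i!$. For each state $m$, the expression $F_m(x,\rho)=(\mu_\rho Q_x)(m)$ is a polynomial that vanishes at $(x,\rho(x))$. By Hilbert's basis theorem, finitely many $F_m$ generate the same ideal as all of them. Let these be the components of $F$.

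We first show that $\rho$ is continuous. Suppose that $x^{(j)}\to x$ and $\rho(x^{(j)})\to\rho'\in[0,1]^M$. Then $\mu_{\rho'}Q_x=0$ and $\mu_{\rho'}(0)=1$. The chain at $x$ is irreducible and recurrent, so $\mu_{\rho'}=\mu_{\rho(x)}$. Evaluating at $e_i$ gives $\rho'=\rho(x)$.

Now fix $x$, and suppose that $\partial_\rho F(x,\rho(x))\,v=0$. Since $F$ vanishes at this point and generates the ideal, every $F_m$ has zero derivative along $v$. Write $\mu=\mu_{\rho(x)}$ and $\ell(m)=\sum_iv_im_i/\rho_i(x)$. The derivative of $\mu_\rho$ along $v$ is $\ell\mu$, so $(\ell\mu)Q_x=0$. The rates are polynomial in $m$, the jumps are bounded, and $\mu$ has exponential tails. So all sums below converge absolutely, and
\[
\sum_{m,m'}\mu(m)\,Q_x(m,m')\,\bigl(\ell(m')-\ell(m)\bigr)^2=(\mu Q_x)\cdot\ell^2-2\,\bigl((\ell\mu)Q_x\bigr)\cdot\ell=0.
\]
Hence $\ell$ is unchanged by every jump. By irreducibility it is constant, so $v=0$.
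\end{proof}

\subsection{Bimolecular reaction networks draw exact samples}
The reactions of $\operatorname{NB}(\theta,\alpha)$ have many reactants, because a whole cascade happens in one step. A leader molecule can carry out the removals one at a time. Each attempt races against a timeout, and can fail although the species is present. These failures cost no accuracy.

\medskip\noindent
\textbf{Sampling Reaction Network Scheme:} Fix a regular algebraic map $\theta:\Delta\to\R^p_{>0}$ and $r\leq p$. Divide $\theta$ by a large integer to obtain $u:\Delta\to(0,1)^p$, and take $\rho$ and the rates $k_\gamma$ from Lemma~\ref{lem:traffic}. By P\'olya's theorem, for some $L\geq1$ and a large integer $\Lambda$,
\[
k_\gamma(x)=\Lambda\sum_{J\in[n]^L}q(\gamma\mid J)\,x^J\quad\text{on }\Delta,\qquad q(\gamma\mid J)\geq0,\qquad\sum_\gamma q(\gamma\mid J)<1.
\]
\begin{enumerate}
\item The species are $\Theta_1,\dots,\Theta_M$, input catalysts $Z_1,\dots,Z_n$, outputs $Y_1,\dots,Y_r$, and the states of the leader. These are $H_J$, for words $J$ over $[n]$ of length at most $L$, and $G_{\gamma,s}$, for $\gamma=(i_1\cdots i_l;o)$ and $0\leq s\leq l$. We call $H_\emptyset$ the \textbf{idle} state.
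\item The reactions are the following, where $\Theta_0$ stands for no molecule.
\begin{align*}
&H_J+Z_j\xrightarrow{1}H_{Jj}+Z_j&&\text{for }|J|<L,\\
&H_J\xrightarrow{q(\gamma\mid J)}G_{\gamma,0},\qquad H_J\xrightarrow{1-\sum_\gamma q(\gamma\mid J)}H_\emptyset&&\text{for }|J|=L,\\
&G_{\gamma,s-1}+\Theta_{i_s}\xrightarrow{1}G_{\gamma,s},\qquad G_{\gamma,s-1}\xrightarrow{1}H_\emptyset&&\text{for }1\leq s\leq l,\\
&G_{\gamma,l}\xrightarrow{1}H_\emptyset+\Theta_o.
\end{align*}
\item For $\gamma=(j;0)$ with $j\leq r$, the last reaction is replaced by $G_{\gamma,1}+Y_i\xrightarrow{1}H_\emptyset+Y_j$ for all $i\leq r$. When one of these fires we say that $j$ is \textbf{written}.
\end{enumerate}

\begin{theorem}\label{thm:sample}
Start with one leader, one output molecule, catalyst counts $z\neq0$, and any counts of the $\Theta_i$. Put $x=z/|z|$ and $\nu_j=\theta_j(x)/\sum_{i\leq r}\theta_i(x)$.
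\begin{enumerate}
\item The chain converges to a stationary distribution that depends only on $z$. In it the output molecule is $Y_j$ with probability exactly $\nu_j$.
\item Given that the leader is idle, the stationary counts of the $\Theta_i$ have distribution $\pi_{2,\rho(x)}$. From that start, the successive values written are independent with distribution $\nu$.
\item The stationary number of $\Theta$ molecules has an exponential tail, uniformly in $z$.
\end{enumerate}
\end{theorem}
\begin{proof}
A \emph{round} runs from one entry of the leader into the idle state to the next. In each round the leader reads $L$ independent letters with distribution $x$, and so runs $\gamma$ with probability $k_\gamma(x)/\Lambda$. An attempt on a species with count $c$ succeeds with probability $c/(c+1)$. These ratios telescope. From counts $m$, a given sequence of attempts with total $a$ therefore succeeds throughout with probability
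\[
w_a(m)=\prod_i\frac{\max(m_i+1-a_i,\,0)}{m_i+1}.
\]
These are weights with $w_0=1$. They satisfy \eqref{eq:shift} with $\mu=\pi_{2,\rho(x)}$, because $\mu(m)\propto\rho^m\prod_i(m_i+1)$. One round acts on the counts by the transition matrix $P=I+\Lambda^{-1}\sum_\gamma k_\gamma\LL_\gamma$. Lemmas~\ref{lem:cascade} and \ref{lem:traffic} give $\mu P=\mu$.

Split $P=P_0+\sum_{j\leq r}P_j$, where $P_j$ accounts for the rounds that write $j$. Its only nonzero entries are $P_j(m,m-e_j)=\Lambda^{-1}(1-\beta)w_{e_j}(m)$. Put $\kappa=\Lambda^{-1}(1-\beta)\sum_{j\leq r}\rho_j$. By \eqref{eq:shift},
\begin{equation}\label{eq:write}
\mu P_j=\kappa\nu_j\,\mu,\qquad\text{and hence}\qquad\mu P_0=(1-\kappa)\mu.
\end{equation}
So $\mu\otimes\nu$ is invariant for the counts and the output, observed at the start of each round. This discrete chain is irreducible, and is therefore positive recurrent.

Given its starting counts, a round has mean duration between $1$ and $L+d+2$. Thus the full chain returns to the idle states from everywhere, and is positive recurrent on their communicating class. Its stationary distribution is the normalized occupation measure of one round started from $\mu\otimes\nu$. The duration of a round does not depend on the output molecule, which changes only in the last reaction of the round. This proves (1).

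The idle state is left at the constant rate $|z|$, which gives the first part of (2). By \eqref{eq:write}, $\mu\sum_{t\geq0}P_0^tP_j=\nu_j\mu$. So the first value written has distribution $\nu$ and leaves the counts with distribution $\mu$, independently of that value. This gives the second part.

Before the last reaction of a round, no count exceeds its starting value. The stationary probability of $|m|>R$ is therefore at most $(L+d+2)\,\mu(|m|>R)$. Since $\rho_i\leq1-\eta$, (3) follows.
\end{proof}

\subsection{Reaction networks compute M-projections at finite volume}
A steady state of a deterministic mass-action system is \textbf{nondegenerate} if the Jacobian of the vector field there is injective on the stoichiometric subspace.

\begin{corollary}\label{cor:steady}
Consider a deterministic mass-action system with $p$ species, whose rate constants and conserved totals are polynomials in $x\in\Delta$. Let $\theta(x)$ be a continuous branch of nondegenerate positive steady states, stable or not. Then there is a stochastic system with $4p$ species whose stationary counts are independent and geometric, and whose first $p$ means are exactly $\theta(x)$ for all $x\in\Delta$. It converges as in Theorem~\ref{thm:main}(2).
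\end{corollary}
\begin{proof}
Let $F$ consist of the vector field and the conservation laws. Nondegeneracy says that $\partial_\theta F$ is injective. Apply Theorem~\ref{thm:main} with $\alpha=1$.
\end{proof}

This covers nondegenerate positive branches of the EM network of~\cite{VBG18}. The branch is selected when the stochastic network is designed, so the corollary does not provide a search among local optima. For M-projection there is only one branch.

Let $A$ be a $p\times n$ matrix of nonnegative integers of rank $p$, with columns $a_{.j}$. Let $c\in\mathbb{Q}^n_{>0}$ and $y_A(\theta)=(c_j\theta^{a_{.j}})_{j\leq n}$. By Birch's theorem~\cite{Birch,VBG18}, for each $x\in\R^n_{>0}$ there is a unique $\hat\theta(x)\in\R^p_{>0}$ with $Ay_A(\hat\theta)=Ax$. The point $\hat y=y_A(\hat\theta)$ is the M-projection of $x$. If $(1,\dots,1)$ is in the row space of $A$ and $x$ is a vector of frequencies, then $\hat y$ is the maximum likelihood distribution.

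\begin{corollary}\label{cor:mproj}
Fix $A$, $c$ and an integer $k>n$. There are two stochastic mass-action networks, with fixed rational rate constants, that have the following properties. Supply the data as $N_j$ molecules of $X_j$. Let $N=\sum_jN_j\geq1$, and assume that every frequency $x_j=N_j/N$ is at least $1/k$.
\begin{enumerate}
\item In the first network the counts of $\Theta_1,\dots,\Theta_{4p}$ converge in distribution to independent geometric variables. The first $p$ limiting means are exactly $\hat\theta(x)$.
\item The second network is bimolecular, and also starts with one leader and one output molecule. The output is $Y_j$ with limiting probability exactly $\hat y_j/\sum_i\hat y_i$.
\end{enumerate}
\end{corollary}
\begin{proof}
The map $\xi\mapsto x=(\mathbf 1+(k-n)\xi)/k$ takes $\Delta$ onto the set of allowed frequency vectors. The Jacobian of $Ay_A(\theta)-Ax$ in $\theta$ is $A\operatorname{diag}(y_A(\theta))A^\top\operatorname{diag}(\theta)^{-1}$, which is invertible. By uniqueness and the implicit function theorem, $\hat\theta$ is continuous. So $\hat\theta$ is a regular algebraic function of $\xi$. Adjoining the equations $y=y_A(\theta)$ shows the same for $(\hat y,\hat\theta)$.

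Use $\operatorname{NB}(\hat\theta,1)$ with catalysts $Z_j$ as in Note~\ref{note:falling} for (1). Use the sampling scheme for $(\hat y,\hat\theta)$ with $r=n$ for (2). To each add the reactions
\[
X_j\to kZ_j+Z'_1+\dots+Z'_n,\qquad Z_j+Z_j'\to0\qquad(j\leq n).
\]
These fire finitely often, and leave $z_j=kN_j-N\geq0$ molecules of $Z_j$. Then $|z|=(k-n)N>0$ and $z/|z|=\xi$. The rest of the network does not explode for any of the intermediate catalyst counts. Theorems~\ref{thm:main} and \ref{thm:sample} apply from whatever state has been reached.
\end{proof}

\begin{example}[contd.\ from Example~\ref{ex:die}]\label{ex:die2}
The network for the die uses a cascade of unbounded length: in state $C$ it keeps removing $R$ until an attempt fails. Put $\rho=2t/(1+2t)$, so that \eqref{eq:die} becomes
\begin{equation}\label{eq:die2}
b_2\rho=b_1(1-\rho)(4-3\rho).
\end{equation}
Let $\kappa=b_2/(1-\rho)$, and give the states $(I,m)$ and $(C,m)$ masses $\rho^m$ and $\kappa\rho^m$. Balance at $(C,m)$ reads $\kappa(m+1)=(b_2+\kappa\rho)(m+1)$, which holds. Balance at $(I,m)$ reads
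\[
(4b_1+b_2)(m+1)+3b_1m=4b_1m/\rho+3b_1\rho(m+1)+\kappa.
\]
The constant terms agree by \eqref{eq:die2}, and so do the coefficients of $m$. The chain is irreducible, and it is non-explosive because its rates are linear in $m$. So $R$ is geometric with mean $\rho/(1-\rho)=2t$, for all positive data.
\end{example}

\section{Related work}
Maximum likelihood estimation by deterministic networks was introduced by Gopalkrishnan~\cite{Gop16}, and developed in~\cite{VBG18} and by Henriksson et al.~\cite{HARY24}. Stochastic sampling of the posterior over hidden data, for a known prior, is due to~\cite{VBG17}. Poole, Ouldridge and Gopalkrishnan~\cite{POG23} learn the parameters of stochastic networks in a limit of many vesicles with separated time scales. Our results concern one finite compartment and take neither limit.

Several works program stationary behavior at finite copy number. Cappelletti, Ortiz-Mu\~noz, Anderson and Winfree~\cite{COAW20} approximate any fixed distribution, with networks that grow with the support they represent. Antithetic integral feedback~\cite{BGK16} pins a stationary mean to a ratio of rate constants, and Anderson and Moon~\cite{AM26} carry out arithmetic on stationary means. Here a single network solves a nonlinear polynomial system for a continuum of inputs, and its entire stationary distribution is known.

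The basic product-form theorem for reaction networks is that of Anderson, Craciun and Kurtz~\cite{ACK10}, with a converse by Cappelletti and Wiuf~\cite{CW16}. Other mass-action product forms appear in~\cite{HM19,PH22}. We know of no earlier result that determines which functions of the rate constants can be the parameters of a negative binomial product form.

Cascades and their traffic equations belong to the theory of G-networks~\cite{Gel91,Gel93,CMP99}, and state-dependent signal rates of the type \eqref{eq:shift} go back to Henderson, Northcote and Taylor~\cite{HNT94}. Gelenbe has used such networks to model interacting molecules~\cite{Gel08}, and Gelenbe, Mao and Li~\cite{GML99} proved an approximation theorem for them. What we add is the mass-action realization, the exact representation of Subsection~\ref{subsec:traffic}, and the converse.

The use of P\'olya's theorem to turn positive polynomials into sampling procedures follows Mossel and Peres~\cite{MP05}, who also study algebraic functions of a coin's bias using pushdown automata. The subtraction in Corollary~\ref{cor:mproj} is a standard construction~\cite{CDS14}.

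\section{Discussion}
\subsection{Rate of convergence}
The authors of~\cite{VBG18} hoped for exponential convergence with a time constant independent of the initial condition. Theorem~\ref{thm:main}(2) gives a stochastic statement of this kind for our networks, and says nothing about theirs. It relies on rates that grow at least quadratically in the counts. We make no such claim for the bimolecular scheme, whose leader removes molecules one at a time. Nor does it cover the preparation of the catalysts in Corollary~\ref{cor:mproj}.

\subsection{Size of the networks}
The system $\operatorname{NB}(\theta,1)$ has $4p$ species. Their means are $\theta_i$, $1/\theta_i$, and $2p$ numbers close to $1$. Raising the shape $\alpha$ multiplies the means by $\alpha$ and divides the relative fluctuations by $\sqrt\alpha$, without changing the cascades. The number of reactions, on the other hand, depends on the polynomial approximations in Lemma~\ref{lem:weak} and on the exponent in P\'olya's theorem. We have not bounded it, and expect it to be large. Example~\ref{ex:die} shows that a particular model can do much better than the general scheme.

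\subsection{Data near the boundary}
The networks in Corollary~\ref{cor:mproj} depend on the threshold $1/k$. As frequencies tend to zero, the M-projection can develop singularities, and the uniform approximation in Lemma~\ref{lem:weak} breaks down. For the die, one network gives the ratio $\hat\theta_1/\hat\theta_2$ for all positive data. We do not know whether every log-linear model has a product-form network that is exact on the whole open simplex.

\end{document}
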